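\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\size}{size}
\newcommand{\R}{\mathbb{R}}

\title{On Block Size and 1-Norm for Sparse Reflexive Generalized Inverses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverting a nonsingular $r\times r$ submatrix of a rank-$r$ real matrix gives a reflexive generalized inverse. Fampa and Lee found such a submatrix for which the (vector) 1-norm is within about $r^2$ times the minimum over all generalized inverses. We lower the factor to $r^{3/2}$, in deterministic polynomial time, and we prove that no choice of submatrix can guarantee $o(r)$. If $r+k$ nonzero rows and columns are allowed, where $\sqrt r\le k\le r$, we establish that the best possible factor is $\Theta(r^{3/2}/k)$. If we ask only for reflexivity and at most $r^2$ nonzeros, we achieve the factor $r$, and we prove a lower bound of $\Omega(r^{3/4})$.
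\end{abstract}

\section{Introduction}\label{sec:intro}

A generalized inverse that will be applied to many right-hand sides should have few nonzeros, small entries and low rank. Minimizing the 1-norm, which is a linear-optimization problem, addresses the first two goals but not the third. Fampa and Lee \cite{FL18} obtained minimum rank and block sparsity together, at the price of a larger 1-norm. They asked whether their analysis is tight, and whether the block can be chosen better. The first question was answered affirmatively in \cite{XFLP}. Here we answer the second, and we give limits on what any choice can achieve.

\medskip
{\bf Notation:} Throughout, $A\in\R^{m\times n}$ has rank $r\ge1$, and $[n]:=\{1,\ldots,n\}$. We write $\|H\|_1$ for the sum of the absolute values of the entries of $H$, and $\|H\|_F$ for the Frobenius norm. For sets (or lists) of indices $S$ and $T$, the matrix $A[S,T]$ has rows $S$ and columns $T$ of $A$, and $U_S$ consists of rows $S$ of $U$. The $e_i$ are standard unit vectors, $\adj$ is the adjugate, and $\preceq$ is the positive-semidefinite order.

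\subsection{Generalized inverses}

A matrix $H\in\R^{n\times m}$ is a \emph{generalized inverse} of $A$ if $AHA=A$. It is \emph{reflexive} if also $HAH=H$. A generalized inverse always has rank at least $r$, and it is reflexive exactly when its rank is $r$ (see \cite[Theorem 3.14]{Rohde}). Our benchmark is
\[
z(A):=\min\{\|H\|_1 ~:~ AHA=A\}.
\]
We work with the following form of the constraint, which we get by multiplying $AHA=A$ by a left inverse of $U$ and a right inverse of $V^\top$.

\begin{proposition}\label{prop:factor}
Let $A=UZ^{-1}V^\top$, where $U\in\R^{m\times r}$, $V\in\R^{n\times r}$ and $Z\in\R^{r\times r}$ all have rank $r$. Then $H$ is a generalized inverse of $A$ if and only if $V^\top HU=Z$.
\end{proposition}

\subsection{Block solutions}

If $A[S,T]$ is a nonsingular $r\times r$ submatrix, then the associated \emph{block solution} has $H[T,S]:=A[S,T]^{-1}$ and is zero elsewhere. It is a reflexive generalized inverse (see \cite{FL18}).

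\begin{theorem}[{\cite[Theorem 9]{FL18}; see also \cite[Remark 2.9]{XFLP}}]\label{thm:FL}
If no exchange of one row or one column multiplies $|\det(A[S,T])|$ by more than $1+\epsilon$, then the block solution has $\|H\|_1\le r^2(1+\epsilon)^2z(A)$.
\end{theorem}

To our knowledge, this is still the best guarantee in the literature; see \cite{AFLLP} for a recent account. Related work concerns \emph{ah-symmetric} generalized inverses (those with $AH$ symmetric), where only the rows of $H$ are restricted. In that setting, \cite{XFLP} obtained the factor $r(1+\epsilon)$ with $r$ nonzero rows and up to $mr$ nonzeros, and \cite{FL26} treated additional rows.

We say that $H$ is a \emph{$(p,q)$-block} matrix if it has at most $p$ nonzero rows and at most $q$ nonzero columns. For $p\ge r$, let
\[
\varphi(p):=\frac{p}{p-r+1}~,\qquad \psi(p):=\frac{p}{p-r+\sqrt r}~.
\]
For all $p,q\ge r$, we efficiently find a $(p,q)$-block reflexive generalized inverse with
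\[
\|H\|_1\le\sqrt{r\,\varphi(p)\,\varphi(q)}~z(A)
\]
(Theorem \ref{thm:main}). For $p=q=r$, it is a block solution, and the factor is $r^{3/2}$. For comparison, applying the certificate of \cite[Theorems 3 and 9]{FL26} to both the rows and the columns gives the factor $r\sqrt{\varphi(p)\varphi(q)}$, and does not in general ensure reflexivity.

In the other direction, when $\min\{p,q\}\le2r$, a factor of order $\sqrt{r\,\psi(p)\,\psi(q)}$ is unavoidable (Theorem \ref{thm:lower}). The two bounds agree up to a constant once $p,q\ge r+\sqrt r$. For block solutions they leave a gap, between $r$ and $r^{3/2}$.

\section{Sparse generalized inverses from lists of rows and columns}\label{sec:construction}

In this section and the next, we fix a rank factorization $A=UV^\top$, and we denote the rows of $U$ and $V$ by $u_j^\top$ and $v_i^\top$. By Proposition \ref{prop:factor}, the generalized inverses of $A$ are the solutions of $V^\top HU=I$.

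We begin by extending block solutions to lists of indices, in which repetition is allowed.

\begin{theorem}\label{thm:construct}
Let $\tau=(i_1,\ldots,i_p)\in[n]^p$ and $\sigma=(j_1,\ldots,j_q)\in[m]^q$ be such that $\tilde M:=V_\tau^\top V_\tau$ and $\tilde N:=U_\sigma^\top U_\sigma$ are nonsingular. Let $P:=(e_{i_1},\ldots,e_{i_p})\in\R^{n\times p}$, let $Q:=(e_{j_1},\ldots,e_{j_q})\in\R^{m\times q}$, and let
\[
H:=P\tilde A^+Q^\top,
\]
where $\tilde A^+$ is the Moore-Penrose pseudoinverse of $\tilde A:=A[\sigma,\tau]$. Then $H$ is a $(p,q)$-block reflexive generalized inverse of $A$, and
\[
\|H\|_1^2\le pq\,\trace(\tilde M^{-1}\tilde N^{-1}).
\]
If $p=q=r$, then $H$ is a block solution.
\end{theorem}

\begin{proof}
Because $\tilde A=U_\sigma V_\tau^\top$ is a rank factorization, we have $\tilde A^+=V_\tau\tilde M^{-1}\tilde N^{-1}U_\sigma^\top$. Hence $V^\top HU=V_\tau^\top\tilde A^+U_\sigma=I$ and $\rank(H)\le r$. So $H$ is a reflexive generalized inverse, and it vanishes outside rows $\tau$ and columns $\sigma$. Each entry of $\tilde A^+$ is added to exactly one entry of $H$, so
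\[
\|H\|_1^2~\le~\|\tilde A^+\|_1^2~\le~pq\,\|\tilde A^+\|_F^2~=~pq\,\trace(\tilde M^{-1}\tilde N^{-1}).
\]
If $p=q=r$, then neither list has a repetition, and $\tilde A^+=\tilde A^{-1}$.
\end{proof}

When the block is larger than $r\times r$, we can clear some of its entries at no cost.

\begin{proposition}\label{prop:thin}
If $H$ is a $(p,q)$-block reflexive generalized inverse of $A$, then there is another one, $H'$, having $\|H'\|_1\le\|H\|_1$ and at most $r^2+(p-r)q$ nonzeros.
\end{proposition}

\begin{proof}
Let $T$ and $S$ index the nonzero rows and columns of $H$, and let $X:=HU$, so that $V^\top X=I$. Consider the affine space
\[
\mathcal L:=\{XY^\top ~:~ Y\in\R^{m\times r},~ Y^\top U=I,~ Y\mbox{ is zero outside rows }S\}.
\]
Its members are reflexive generalized inverses supported on $T\times S$, and it contains $H=HAH=X(V^\top H)$. Both $X$ and $U_S$ have rank $r$, so $\dim\mathcal L=r(|S|-r)$. Therefore $\mathcal L$ is described, within $\R^{T\times S}$, by
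\[
|T||S|-r(|S|-r)=r^2+(|T|-r)|S|
\]
independent linear equations. A basic optimal solution for minimizing the 1-norm over $\mathcal L$ has at most that many nonzeros.
\end{proof}

\section{Approximation}\label{sec:approx}

To beat $r^2$, we have to use more than the row space and the column space of $A$, which are all that ratios of $r\times r$ subdeterminants depend on (compare the tight examples for local search in \cite{XFLP}). For example, let $W\in\R^{(r+1)\times r}$ have rows $w_i^\top$, where $w_i:=e_i$ for $i\le r$, and $w_{r+1}:=-(e_1+\cdots+e_r)$. All matrices $WZ^{-1}W^\top$ share one row space and one column space. Suppose that a rule based on these spaces omits row $j$ and column $i$, and take $Z:=w_iw_j^\top+\delta I$, for small $\delta>0$. The minimum 1-norm is at most $1+r\delta$, but the inverse of the selected submatrix tends to the all-ones matrix as $\delta\to0$.

So we proceed differently. We extract weights from an optimal generalized inverse, we select columns of $A$ using these weights, and then we select rows of $A$ that suit those columns.

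\subsection{Weights and rounding}

Let $G=(g_{ij})$ be a generalized inverse of $A$ with $\|G\|_1=z:=z(A)$, and let
\begin{equation}\label{eq:weights}
\alpha_i:=\frac1z\sum_j|g_{ij}|,\quad
\beta_j:=\frac1z\sum_i|g_{ij}|,\quad
M:=\sum_i\alpha_iv_iv_i^\top,\quad
N:=\sum_j\beta_ju_ju_j^\top.
\end{equation}
Note that $\alpha$ and $\beta$ are probability vectors.

\begin{lemma}\label{lem:weights}
The matrices $M$ and $N$ are positive definite, and $\trace(M^{-1}N^{-1})\le rz^2$.
\end{lemma}

\begin{proof}
From $V^\top GU=I$ and the Cauchy-Schwarz inequality, we have for all $x,y\in\R^r$ that
\[
(x^\top y)^2=\Big(\sum_{i,j}g_{ij}(v_i^\top x)(u_j^\top y)\Big)^2\le z^2\,(x^\top Mx)(y^\top Ny).
\]
Taking $x=y\ne0$, we see that $M$ and $N$ are positive definite. Taking $x=M^{-1}y$, we get $M^{-1}\preceq z^2N$. Hence $N^{-1/2}M^{-1}N^{-1/2}\preceq z^2I$, and we take traces.
\end{proof}

The next inequality is known from A-optimal experimental design; see Nikolov, Singh and Tantipongpipat \cite[Theorem 1.5 and Corollary 1.6]{NST}, and the rescaled volume sampling of \cite{DWH}. We include a proof because we want an exact deterministic procedure. It uses the method of conditional expectations, with expected determinants written via differential operators, in the manner of \cite{MSS}.

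\begin{lemma}\label{lem:round}
Let $V\in\R^{n\times r}$ have rows $v_i^\top$, and let $\alpha$ be a probability vector for which $M:=\sum_i\alpha_iv_iv_i^\top$ is nonsingular. For every $C\succeq0$ and every integer $p\ge r$, there is a list $\tau\in[n]^p$ such that $\tilde M:=V_\tau^\top V_\tau$ is nonsingular and
\[
\trace(\tilde M^{-1}C)\le\frac{\trace(M^{-1}C)}{p-r+1}~.
\]
\end{lemma}

\begin{proof}
For $B\succeq0$, an integer $h\ge0$, and scalar variables $x,y$, let
\begin{align*}
d_h(B)&:=(1+\partial_x)^h\det(B+xM+yC)\,\big|_{x=y=0}~,\\
f_h(B)&:=(1+\partial_x)^h\,\partial_y\det(B+xM+yC)\,\big|_{x=y=0}~.
\end{align*}
Every square matrix $K$ satisfies $\det(K+vv^\top)=\det(K)+v^\top\adj(K)v$. With $K:=B+xM+yC$, this gives
\[
\sum_i\alpha_i\det(K+v_iv_i^\top)=\det(K)+\trace(\adj(K)M)=(1+\partial_x)\det(K).
\]
Therefore, for $h\ge1$,
\begin{equation}\label{eq:rec}
d_h(B)=\sum_i\alpha_i\,d_{h-1}(B+v_iv_i^\top),\qquad
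f_h(B)=\sum_i\alpha_i\,f_{h-1}(B+v_iv_i^\top).
\end{equation}
We have $d_0(B)=\det(B)\ge0$ and $f_0(B)=\trace(\adj(B)C)\ge0$, so all $d_h(B)$ and $f_h(B)$ are nonnegative.

Next, $(1+\partial_x)^px^\ell$ has the value $p!/(p-\ell)!$ at $x=0$, for $0\le\ell\le p$, and
\[
\det(xM+yC)=\det(M)\big(x^r+x^{r-1}y\,\trace(M^{-1}C)\big)+\mbox{(terms divisible by $y^2$)}.
\]
Hence $d_p(0)>0$ and
\[
\frac{f_p(0)}{d_p(0)}=\frac{\trace(M^{-1}C)}{p-r+1}~.
\]

We start with $B:=0$, $h:=p$ and an empty list. Suppose that $h\ge1$ and $d_h(B)>0$. By \eqref{eq:rec}, some $i$ has $d_{h-1}(B+v_iv_i^\top)>0$. Among these, choose $i^*$ minimizing
\[
f_{h-1}(B+v_iv_i^\top)\,/\,d_{h-1}(B+v_iv_i^\top),
\]
and let $\theta$ be the minimum. By nonnegativity, $f_{h-1}(B+v_iv_i^\top)\ge\theta\,d_{h-1}(B+v_iv_i^\top)$ for \emph{all} $i$, so \eqref{eq:rec} gives $\theta\le f_h(B)/d_h(B)$. We append $i^*$ to the list, add $v_{i^*}v_{i^*}^\top$ to $B$, and decrease $h$ by one. In this way, $d_h(B)$ stays positive and $f_h(B)/d_h(B)$ never increases. After $p$ steps, $B=\tilde M$ is nonsingular, and the ratio is $\trace(\tilde M^{-1}C)$.
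\end{proof}

\subsection{Guarantees}

\begin{theorem}\label{thm:main}
For all integers $p,q\ge r$, the matrix $A$ has a $(p,q)$-block reflexive generalized inverse $H$, with at most $r^2+(p-r)q$ nonzeros, satisfying
\[
\|H\|_1\le\sqrt{r\,\varphi(p)\,\varphi(q)}~z(A).
\]
In particular, some block solution satisfies $\|H\|_1\le r^{3/2}z(A)$.
\end{theorem}

\begin{proof}
Take the weights \eqref{eq:weights}. First, we apply Lemma \ref{lem:round} to $V$, $\alpha$ and $p$, with $C:=N^{-1}$, obtaining $\tau$ and $\tilde M$. Then we apply it to $U$, $\beta$ and $q$, with $C:=\tilde M^{-1}$, obtaining $\sigma$ and $\tilde N$. Using Lemma \ref{lem:weights}, we have
\[
\trace(\tilde M^{-1}\tilde N^{-1})
\le\frac{\trace(\tilde M^{-1}N^{-1})}{q-r+1}
\le\frac{\trace(M^{-1}N^{-1})}{(p-r+1)(q-r+1)}
\le\frac{rz^2}{(p-r+1)(q-r+1)}~.
\]
Theorem \ref{thm:construct} now gives the norm bound, and Proposition \ref{prop:thin} gives the bound on the nonzeros.
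\end{proof}

We do better still if we keep the count of $r^2$ nonzeros, but let the $r$ rows have different supports.

\begin{theorem}\label{thm:rows}
The matrix $A$ has a reflexive generalized inverse $H$, with $r$ nonzero rows and at most $r^2$ nonzeros, satisfying $\|H\|_1\le r\,z(A)$.
\end{theorem}

\begin{proof}
Take the weights \eqref{eq:weights}, and apply Lemma \ref{lem:round} with $p:=r$ and $C:=M$. Then $V_\tau$ is nonsingular, and $\trace(\tilde M^{-1}M)\le r$. With $P$ as in Theorem \ref{thm:construct}, let $H_0:=PV_\tau^{-\top}V^\top G$. We have $V^\top H_0U=V^\top GU=I$, and $H_0$ has only $r$ nonzero rows, so it is a reflexive generalized inverse. Moreover,
\[
\|H_0\|_1\le\sum_{i,j}|g_{ij}|\,\|V_\tau^{-\top}v_i\|_1
\le z\sqrt r\sum_i\alpha_i\,(v_i^\top\tilde M^{-1}v_i)^{1/2}
\le z\sqrt{r\,\trace(\tilde M^{-1}M)}\le rz.
\]
It remains to apply Proposition \ref{prop:thin}, with $p:=r$ and $q:=m$.
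\end{proof}

\begin{theorem}\label{thm:time}
For rational $A$, with binary encoding length $\size(A)$, the matrices of Theorems \ref{thm:main} and \ref{thm:rows} can be computed deterministically, in time polynomial in $\size(A)$, $p$ and $q$.
\end{theorem}

\begin{proof}
Rank factorizations, determinants, inverses, and basic optimal solutions of linear-optimization problems are all computable exactly in polynomial time (see \cite{Schrijver}). This covers $U$, $V$, $G$, the quantities \eqref{eq:weights}, and the constructions of Section \ref{sec:construction}. In Lemma \ref{lem:round}, $B$ is always a sum of at most $p$ matrices $v_iv_i^\top$, so it has polynomial size. We get the coefficients of $\det(B+xM+yC)$ by interpolation from $(r+1)^2$ determinants, and $d_h(B)$ and $f_h(B)$ are explicit linear combinations of them. There are at most $np+mq$ candidates to evaluate in all.
\end{proof}

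\begin{corollary}\label{cor:upper}
For rational $A$, we can compute in polynomial time a reflexive generalized inverse $H$ of each of the following kinds:
\begin{itemize}
\item a block solution, with $\|H\|_1\le r^{3/2}z(A)$;
\item one having at most $r^2$ nonzeros, with $\|H\|_1\le r\,z(A)$;
\item for $0<\epsilon\le1$, one having at most $(1+\epsilon)r^2$ nonzeros, with $\|H\|_1\le\sqrt{6r/\epsilon}~z(A)$.
\end{itemize}
\end{corollary}

\begin{proof}
Only the last item needs checking. In Theorem \ref{thm:main}, take $p:=r+\lfloor\epsilon r/2\rfloor$ and $q:=2r$. Then $(p-r)q\le\epsilon r^2$, $\varphi(p)\le1+2/\epsilon\le3/\epsilon$, and $\varphi(q)\le2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The examples of \cite{XFLP} have one bad block, at which a local search can stop. In this section, we exhibit matrices for which \emph{every} block is bad.

We follow Gluskin's method \cite{Gluskin} of playing a volume estimate against a union bound. Our first lemma is an elementary version of the classical volume estimates for polytopes with few vertices (see \cite{CP}, for example). We apply it after projecting away all but a few rows of a random matrix, a device familiar from the study of small singular values (see \cite{LTT}, for example).

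\begin{lemma}\label{lem:volume}
For $X\in\R^{a\times s}$ and $Y\in\R^{b\times t}$, let
\[
\mathcal K(X,Y):=\{X^\top\Theta Y ~:~ \Theta\in\R^{a\times b},~\|\Theta\|_1\le1\}\subset\R^{s\times t}.
\]
Then, with $D:=st$,
\[
\vol(\mathcal K(X,Y))^{1/D}\le\frac{9\sqrt{ab}\,\|X\|_F\|Y\|_F}{D^2}~.
\]
\end{lemma}

\begin{proof}
Let $W\in\R^{D\times ab}$ be the matrix of the map $\Theta\mapsto X^\top\Theta Y$, so that $\|W\|_F=\|X\|_F\|Y\|_F$. We may assume that $\rank(W)=D$, as otherwise the volume is zero. Every point has a preimage of minimum 1-norm that is supported on a basis of $W$. So $\mathcal K(X,Y)$ is covered by the cross-polytopes generated by the $D\times D$ submatrices $W'$ of $W$. By the Cauchy-Schwarz inequality and the Cauchy-Binet formula,
\[
\vol(\mathcal K(X,Y))\le\frac{2^D}{D!}\sum_{W'}|\det(W')|\le\frac{2^D}{D!}\binom{ab}{D}^{1/2}\det(WW^\top)^{1/2}.
\]
Now we use $D!\ge(D/e)^D$, $\binom{ab}{D}\le(eab/D)^D$, $\det(WW^\top)\le(\|W\|_F^2/D)^D$ and $2e^{3/2}<9$.
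\end{proof}

Our second lemma says that, generically, the row structure in Theorem \ref{thm:rows} is forced, up to transposition.

\begin{lemma}\label{lem:generic}
Fix $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$. For all $Z\in\R^{r\times r}$ outside a set of measure zero, every solution $H$ of $V^\top HU=Z$ having rank at most $r$ and at most $r^2$ nonzeros has at most $r$ nonzero rows or at most $r$ nonzero columns.
\end{lemma}

\begin{proof}
Let $\Pi\subseteq[n]\times[m]$ be a set of at most $r^2$ positions that meets more than $r$ rows and more than $r$ columns. Let $\R^\Pi$ be the space of matrices supported on $\Pi$, and define $L:\R^\Pi\to\R^{r\times r}$ by $L(H):=V^\top HU$. There are finitely many such $\Pi$, so it suffices to check that $L$ maps the matrices of rank at most $r$ into a set of measure zero. This is clear if $L$ is not onto. So we assume that $L$ is onto, and then it is a bijection, because $|\Pi|\le r^2$.

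Suppose that $\Pi$ is covered by rows $T$ and columns $S$, with $|T|+|S|\le r$. By the choice of $\Pi$, neither set is empty, so $|T|,|S|<r$. Take nonzero $x,y\in\R^r$ with $V_Tx=0$ and $U_Sy=0$. Then $x^\top L(H)y=0$ for all $H\in\R^\Pi$, contradicting that $L$ is onto.

Hence, by K\H{o}nig's matching theorem, $\Pi$ contains $r+1$ positions in distinct rows and distinct columns. The corresponding minor of order $r+1$ is a nonzero polynomial on $\R^\Pi$. Its zero set has measure zero and contains the matrices of rank at most $r$. The image of that set under the linear bijection $L$ has measure zero as well.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every $r\ge1$, some rank-$r$ matrix $A\in\R^{66r\times66r}$ has both of the following properties.
\begin{itemize}
\item[(i)] For all integers $p,q\ge r$ with $\min\{p,q\}\le2r$, every $(p,q)$-block generalized inverse $H$ of $A$, reflexive or not, satisfies
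\[
\|H\|_1\ge c\,\sqrt{r\,\psi(p)\,\psi(q)}~z(A).
\]
In particular, every block solution satisfies $\|H\|_1\ge c\,r\,z(A)$.
\item[(ii)] Every reflexive generalized inverse $H$ of $A$ with at most $r^2$ nonzeros satisfies $\|H\|_1\ge c\,r^{3/4}z(A)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $n:=66r$, and let $U,V\in\R^{n\times r}$ have independent standard Gaussian entries. Our matrix will be a small perturbation of $U(V^\top U)^{-1}V^\top$, which has $I_n$ as a generalized inverse. We will establish that in a block generalized inverse, every sub-block of a certain size has large 1-norm, and then we will average.

For $T\subseteq[n]$ with $p:=|T|\ge r$, let
\[
s=s(T):=\min\{r,~p-r+\lceil\sqrt r\,\rceil\}.
\]
A \emph{window} of $T$ is a subset $T'\subseteq T$ with $|T\setminus T'|=r-s$. We have
\begin{equation}\label{eq:window}
s\ge\sqrt r,\qquad |T'|\le66s,\qquad \frac{|T'|}{p}\le\frac{2s}{r}~,\qquad \frac rs\ge\frac{\psi(p)}4~.
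\end{equation}
The first inequality is immediate. If $s<r$, then the others follow from $|T'|=p-r+s\le2s$, $r\le p<2r$ and $s\le2(p-r+\sqrt r)$. If $s=r$, then $T'=T$, and $r\le2(p-r+\sqrt r)$ gives $\psi(p)\le3$; so they hold in that case too. The number of pairs $(T',T)$ is at most $3^n\le e^{73r}$.

For each pair $(T',T)$, let $E\in\R^{r\times s}$ have orthonormal columns and satisfy $V_{T\setminus T'}E=0$. We take $E$ to be a measurable function of $V_{T\setminus T'}$ alone, say via Gram-Schmidt. Likewise, for each set $S$ with a window $S'$, we write $t:=s(S)$, and we let $F\in\R^{r\times t}$ be a function of $U_{S\setminus S'}$, with orthonormal columns and $U_{S\setminus S'}F=0$.

\medskip
\noindent{\bf Claim 1:} With probability at least $1-2e^{-9r}$, we have $U_R^\top U_R\succeq rI$ and $V_R^\top V_R\succeq rI$ for all $R\subseteq[n]$ with $|R|\ge64r$.
\begin{proof}
For $\ell\ge r$ and $\eta>0$, the least singular value of an $\ell\times r$ standard Gaussian matrix is below $\sqrt\ell-\sqrt r-\eta$ with probability at most $e^{-\eta^2/2}$ (see \cite[Theorem II.13]{DS}). It suffices to treat $|R|=64r$. With $\eta:=6\sqrt r$, each inequality fails with probability at most $e^{-18r}$, and there are $\binom{66r}{2r}\le(33e)^{2r}\le e^{9r}$ such sets.
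\end{proof}

\noindent{\bf Claim 2:} With probability at least $1-2e^{-4r}$, we have $\|V_{T'}E\|_F\le20s$ for all $(T',T)$, and $\|U_{S'}F\|_F\le20t$ for all $(S',S)$.
\begin{proof}
Because $E$ is independent of $V_{T'}$, the variable $\xi:=\|V_{T'}E\|_F^2$ is chi-squared, with $\nu:=|T'|s\le66s^2$ degrees of freedom. The mean of $e^{\xi/4}$ is $2^{\nu/2}$, so
\[
\Pr(\xi>400s^2)\le2^{33s^2}e^{-100s^2}\le e^{-77s^2}\le e^{-77r}.
\]
We sum over the at most $e^{73r}$ pairs, and we argue in the same way for $U$.
\end{proof}

Let $\gamma:=e^{-162}$. We call $Z\in\R^{r\times r}$ \emph{hard} if
\begin{equation}\label{eq:hard}
E^\top ZF~\notin~\gamma\sqrt{rst}\cdot\mathcal K(V_{T'}E,\,U_{S'}F)
\end{equation}
for all $(T',T)$ and $(S',S)$ with $\min\{|T|,|S|\}\le2r$.

\medskip
\noindent{\bf Claim 3:} The probability that the conclusions of Claims 1 and 2 hold, but $V^\top U$ is not hard, is at most $e^{-4r}$.
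\begin{proof}
Fix $(T',T)$ and $(S',S)$. By symmetry, we may assume that $|T|\le2r$, so that $R:=[n]\setminus T$ has at least $64r$ elements. Condition on $U$ and $V_T$. This determines $E$, $F$ and the set on the right of \eqref{eq:hard}. It also determines whether
\[
U_R^\top U_R\succeq rI,\qquad \|V_{T'}E\|_F\le20s,\qquad \|U_{S'}F\|_F\le20t,
\]
and we only need to consider outcomes for which these three inequalities hold. We have
\[
E^\top V^\top UF=E^\top V_T^\top U_TF+(V_RE)^\top(U_RF).
\]
The first term is fixed, and $V_RE$ is a standard Gaussian matrix. So the $s$ rows of the second term are independent Gaussian vectors, each with covariance $F^\top U_R^\top U_RF\succeq rI_t$. Hence, with $D:=st\ge r$, the conditional density of $E^\top V^\top UF$ is everywhere at most $(2\pi r)^{-D/2}$.

By Lemma \ref{lem:volume} and \eqref{eq:window}, the conditional probability that \eqref{eq:hard} fails for $Z=V^\top U$ is at most
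\[
\left(\frac{\gamma\sqrt{rD}}{\sqrt{2\pi r}}\cdot\frac{9\cdot66\sqrt D\cdot400D}{D^2}\right)^{D}
\le(e^{12}\gamma)^D\le e^{-150r}.
\]
There are at most $e^{146r}$ choices for the two pairs.
\end{proof}

Because $2e^{-9r}+3e^{-4r}<1$, we can fix $U$ and $V$, both of rank $r$, such that $V^\top U$ is hard. The hard matrices form an open set, as \eqref{eq:hard} excludes finitely many closed sets. The set $\{V^\top GU:\|G\|_1<67r\}$ is also open, because $G\mapsto V^\top GU$ is onto, and it contains $V^\top U$, because $\|I_n\|_1=66r$. In the intersection of these two sets, we choose a nonsingular $Z$ that avoids the exceptional set of Lemma \ref{lem:generic}. Let $A:=UZ^{-1}V^\top$. By Proposition \ref{prop:factor}, $z(A)\le67r$.

Now let $H$ be as in (i). Because $\psi$ is nonincreasing, we may assume that $p,q\le n$. Choose $T$ and $S$, with $|T|=p$ and $|S|=q$, such that $H$ is supported on $T\times S$. For all windows $T'$ of $T$ and $S'$ of $S$, the definitions of $E$ and $F$ give
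\[
E^\top ZF=(VE)^\top H(UF)=(V_{T'}E)^\top\,H[T',S']\,(U_{S'}F).
\]
Because $Z$ is hard, we conclude that $\|H[T',S']\|_1>\gamma\sqrt{rst}$.

We average this inequality over all pairs of windows. Each position of $T\times S$ lies in the same fraction $|T'||S'|/(pq)$ of them, and by \eqref{eq:window}, this fraction is at most $4st/r^2$. Therefore,
\[
\|H\|_1~\ge~\frac{r^2}{4st}\,\gamma\sqrt{rst}
~=~\frac\gamma4\,r^{3/2}\sqrt{\frac rs\cdot\frac rt}
~\ge~\frac{\gamma}{16}\,r^{3/2}\sqrt{\psi(p)\,\psi(q)}~.
\]
This proves (i), with $c:=\gamma/(16\cdot67)$. The statement on block solutions uses $\psi(r)=\sqrt r$.

Finally, by Lemma \ref{lem:generic}, every $H$ as in (ii) is an $(r,n)$-block or an $(n,r)$-block matrix. So (ii) follows from (i), because $\psi(r)=\sqrt r$ and $\psi(n)\ge1$.
\end{proof}

Taking $p=q=r+k$ in Theorems \ref{thm:main} and \ref{thm:lower}, we obtain the tradeoff for square blocks.

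\begin{corollary}\label{cor:tight}
Let $\rho(r,k)$ be the least number such that every rank-$r$ matrix $A$ has an $(r+k,r+k)$-block reflexive generalized inverse with $\|H\|_1\le\rho(r,k)\,z(A)$. For $0\le k\le r$,
\[
\frac{c\,r^{3/2}}{k+\sqrt r}~\le~\rho(r,k)~\le~\frac{2\,r^{3/2}}{k+1}~.
\]
In particular, $\rho(r,k)=\Theta(r^{3/2}/k)$, uniformly for $\sqrt r\le k\le r$.
\end{corollary}

\section{Remarks}\label{sec:remarks}

The order of $\rho(r,k)$ remains open for $k=o(\sqrt r)$. Our lower-bound argument stops improving there, because a sub-block needs on the order of $r$ entries to pay for the union bound. Does every matrix have a block solution with 1-norm $\mathcal O(r)\,z(A)$?

For reflexive generalized inverses with at most $r^2$ nonzeros, the best exponent of $r$ lies between $3/4$ and $1$. By Corollary \ref{cor:upper}, allowing any fixed percentage more nonzeros already brings the exponent down to at most $1/2$. It would be good to know the exact tradeoff between the number of nonzeros and the 1-norm.

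Finally, we made no attempt to optimize $c$, and our algorithm begins by solving a linear-optimization problem. Can a simple local search reach the factor $r^{3/2}$?

\end{document}
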